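# A Short Proof that Reachability-Based Checking of EG Properties Terminates under Flattenings of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Vasanta Lakshmi and Komondoor gave a routine that uses reachability queries to find the states of a counter system that satisfy $\mathbf{EG}\,\phi$. Their main theorem assumes that actions are deterministic, that the queries terminate, and that flattenings of bounded order preserve the traces of the violating states. It concludes that the routine terminates, and the answer is then exact. We prove this from a closed form for one iteration and a single induction. Orders must be computed with parallel transitions counted separately. The original proof does so implicitly, and we show that the theorem fails otherwise. For deterministic actions and terminating queries, the argument also yields a necessary and sufficient condition for termination.

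**Index Terms.** Counter systems, CTL properties, reachability, flattenings, Strahler numbers.

## 1 Introduction

A counter system is a finite control graph whose transitions test and update numerical variables. Reachability and CTL model checking are both undecidable for such systems, but acceleration techniques answer many reachability queries in practice [6]. Acharya, Vasanta Lakshmi and Komondoor [1] built a CTL model-checking procedure on top of these queries. The operators $\mathbf{EX}$ and $\mathbf{EU}$ need one query each. The difficult operator is $\mathbf{EG}$, which they handle with an iterative routine called *computeGlobal*.

### 1.1 Problem statement

The central result of [1] is Theorem 8, which gives a class of systems on which *computeGlobal* terminates. Its proof has three layers:

1. A lemma describes the states added in each iteration.
2. An induction with four cases, one of them split into three scenarios, treats flat systems.
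3. A further induction compares a run on the given system with runs on its flattenings.

The aim of this paper is a direct proof of that theorem, together with the exactness of the answer. The routine itself is unchanged.

### 1.2 "Globally" (EG) properties

Let $W$ be the set of states that violate $\mathbf{EG}\,\phi$. The routine enlarges a set $Y\subseteq W$ in rounds. Call a state a *fork* if it has two distinct successors outside $Y$. The proof rests on two observations.

- After a round, $Y$ consists of exactly those states of $W$ that could not reach a fork before it.
- Under the hypotheses of the theorem, the states of $W$ can be given bounded ranks so that no successor has a larger rank and at most one has the same rank.

Once all ranks below $n$ are in $Y$, a state of rank $n$ cannot reach a fork. The next round therefore adds it.

### 1.3 Contributions

- We prove correctness, for finitely branching systems, and the termination theorem, without using any result of [1]. The closed form for a round (Lemma 1) serves both proofs.
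- We analyze only the actual run on the given system. The analysis of trace shapes in flat systems and the comparison of runs both disappear.
- For deterministic actions and terminating queries, we show that bounded ranks are also necessary for termination (Theorem 6). The main proof does not need this fact.

Section 2 fixes notation, and Section 3 recalls the routine. Sections 4 and 5 prove correctness and termination. Section 6 discusses related work.

## 2 Notation and Terminology

### 2.1 Counter systems and Presburger formulas

**Definition 2.1 (Counter system).** A counter system has finitely many control states, counters and transitions. Each transition has a source and a target control state, a *guard* on the counter values, and an *action* relating old values to new ones. Guards and actions are Presburger formulas.

A *state* is a control state together with a valuation of the counters in $\mathbb N$. We write $s\to t$, and call $t$ a *successor* of $s$, if some transition leads from $s$ to $t$. A *trace* is a finite or infinite sequence of states joined by such steps. Formulas are identified with the sets they define.

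An action is *deterministic* if the old values allow at most one choice of new values. As in [1], all systems are *finitely branching*: each state has finitely many successors. This is automatic when all actions are deterministic.

### 2.2 Reachability and temporal properties

Fix a system $M$ and a formula $\phi$. A state satisfies $\mathbf{EG}\,\phi$ if some infinite trace from it stays in $\phi$. The *refinement* $M_1$ is obtained by conjoining $\phi$ to every guard of $M$. Unless another system is named, successors and traces are taken in $M_1$. The states that violate $\mathbf{EG}\,\phi$ in $M$ then form the set

$$W=\{s : \text{no infinite trace of } M_1 \text{ starts at } s\}.$$

A state lies in $W$ if and only if all its successors do.

We write $\mathit{pre}^*(Z)$ for the set of states that reach $Z$ in zero or more steps. A set is *closed* if it contains all successors of its members. The set $W$ is closed, and so is the complement of any $\mathit{pre}^*(Z)$. Unions and intersections of closed sets are closed. A closed subset of $W$ is called *safe*.

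### 2.3 Traces and flattenings

**Definition 2.2 (Flattening).** A system is *flat* if each control state lies on at most one simple cycle of transitions. A *flattening* of $M_1$ is a flat system $N$ on the same counters, with a map $f$ from its control states to those of $M_1$. Each transition of $N$ from $p$ to $q$ must carry the guard and action of some transition of $M_1$ from $f(p)$ to $f(q)$.

We extend $f$ to states by keeping the counter values, and call $s'$ a *copy* of $f(s')$. Thus $f$ maps traces of $N$ to traces of $M_1$.

**Definition 2.3 (Trace-preserving copy).** A state $s'$ of $N$ is *trace preserving* if, for every $u'$ reachable from $s'$ in $N$, each successor of $f(u')$ is the image of a successor of $u'$ in $N$.

This is the form in which Definition 2.4 of [1] is used in the proofs there. Successors in $N$ of a trace-preserving state are again trace preserving.

Let $P(N)$ be the set of states with a trace-preserving copy in $N$. It is closed, by the preceding remark. Let $I(N)$ be the set of states with a copy from which $N$ has an infinite trace. Traces of $N$ map to traces of $M_1$, and traces from $P(N)$ lift to $N$ step by step. Hence

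$$I(N)\cap W=\emptyset,\qquad P(N)\setminus I(N)\subseteq W. \tag{1}$$

## 3 Global Properties

### 3.1 The routine

For a set of states $Y$, define

$$
\begin{aligned}
\mathit{fork}(Y)&=\{s: s \text{ has two distinct successors outside } Y\},\\
\mathit{grow}_1(Y)&=\{s\notin Y: \text{all successors of } s \text{ are in } Y\},\\
\mathit{grow}_2(Y)&=\mathit{pre}^*(\mathit{grow}_1(Y))\setminus \mathit{pre}^*(\mathit{fork}(Y)),\\
\mathit{round}(Y)&=Y\cup \mathit{grow}_1(Y)\cup \mathit{grow}_2(Y).
\end{aligned}
$$

A *round* is one assignment $Y:=\mathit{round}(Y)$. In this notation, Algorithms 2 and 3 of [1] read as follows, with parameters $k_1,k_2\ge1$.

```
computeGlobal(M, φ)
1  X := ∅;  Y := the states at which no guard of M₁ holds
2  repeat
3      for each of k₁ new flattenings N of M₁
4          X := X ∪ I(N)
5          U := the complement of X ∪ Y
6          if U ⊆ P(N) then return X
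7          Y := Y ∪ (U ∩ P(N))
8      perform k₂ rounds, stopping early if one adds nothing
9      if line 8 added nothing then return the complement of Y
```

Since $Y$ contains $\neg\phi$ from the start, $U$ is the set written $\phi-X-Y$ in [1]. Line 8 follows the prose of [1]; the printed loop counter there allows one round fewer. Our proofs work for any positive number of rounds.

Apart from decidable Presburger operations, the routine makes three kinds of black-box *queries*:

- It computes $\mathit{pre}^*$ in $M_1$.
- It computes $I(N)$ by a $\mathit{pre}^k$ query, which finds the states of $N$ with traces of every finite length inside $\phi$. By finite branching and König's lemma, these are the states with an infinite trace.
- It computes $U\cap P(N)$ by a test called *isTraceFlattening*.

A query that terminates is assumed to return an exact Presburger formula.

### 3.2 An illustration

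The running example of [1] has one control state and one counter $x$. The counter may be incremented when $x<100$ and decremented when $0<x<5$. For $\phi=(x<10)$, the initial $Y$ is $\{x\ge10\}$.

For this $Y$, the forks are $1,\dots,4$, and the states that reach them are $0,\dots,4$. Also $\mathit{grow}_1(Y)=\{9\}$. One round thus gives $\{x\ge5\}$, which is $W$.

## 4 Correctness of routine *computeGlobal*

The following lemma replaces the definition of a round by a formula in which neither growth condition appears.

**Lemma 1.** *If $Y$ is safe, then*

$$\mathit{round}(Y)=W\setminus \mathit{pre}^*(\mathit{fork}(Y)). \tag{2}$$

*Moreover, $\mathit{round}(Y)$ is safe, and it equals $Y$ if and only if $Y=W$.*

*Proof.* From a state of $W\setminus Y$, keep moving to a successor outside $Y$ for as long as there is one. This walk is finite, and it ends in $\mathit{grow}_1(Y)$. Therefore

$$W\setminus Y\subseteq \mathit{pre}^*(\mathit{grow}_1(Y)), \tag{3}$$

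which gives the inclusion $\supseteq$ in (2).

For the other inclusion, a state of $Y\cup\mathit{grow}_1(Y)$ has all its successors in the safe set $Y$. So it lies in $W$ and reaches no fork.

A state $s_0\in\mathit{grow}_2(Y)$ reaches no fork by definition, and it has a trace $s_0\to\dots\to s_k$ with $s_k\in\mathit{grow}_1(Y)$. No $s_i$ is in $Y$, because $Y$ is closed and $s_k\notin Y$. For $i<k$, the state $s_i$ is not a fork, so all its successors other than $s_{i+1}$ lie in $Y\subseteq W$. Thus $s_{i+1}\in W$ implies $s_i\in W$. As $s_k\in W$, we get $s_0\in W$. This proves (2).

The right side of (2) is the intersection of $W$ with a closed set, so it is safe. If $Y=W$, the round can add nothing. If $Y\ne W$, then $\mathit{grow}_1(Y)$ is nonempty by (3), and the round adds a state. ∎

**Theorem 2.** *Throughout a run on a finitely branching system, $X\cap W=\emptyset$ and $Y$ is safe. If the routine returns, it returns exactly the states that satisfy $\mathbf{EG}\,\phi$.*

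*Proof.* The invariants hold initially, since the states placed in $Y$ have no successors. Line 4 preserves them by (1), and line 8 does so by Lemma 1.

After line 4 we have $I(N)\subseteq X$ and $X\cap W=\emptyset$, so (1) gives $P(N)\setminus X=P(N)\cap W$. The value on the right of line 7 is therefore

$$Y'=Y\cup(P(N)\cap W), \tag{4}$$

which is safe.

If the test in line 6 succeeds, every state lies in $X\cup Y'$. Then $Y'=W$, and $X$ is its complement. If the test in line 9 succeeds, then $Y=W$ by Lemma 1. ∎

In particular, if a run is interrupted, $X$ under-approximates the solution and the complement of $Y$ over-approximates it.

## 5 Termination of the routine *computeGlobal*

### 5.1 Termination on systems with deterministic actions and terminating queries

**Definition 5.1 (Order).** The *order* of a control state $q$ of a flat system is defined by recursion over the strongly connected components.

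- If $q$ has no outgoing transition, its order is $0$.
- If $q$ is on no cycle and has one outgoing transition, with target $p$, its order is $\max(1,\mathit{order}(p))$.
- If $q$ is on no cycle and has several outgoing transitions, its order is one more than the largest order of their targets.
- If $q$ is on a cycle, its order is one more than the largest order of a target of a transition leaving that cycle. If there is no such transition, its order is $1$.

The order of a state is that of its control state. These are the six rules of [1, Definition 6.1], with one successor counted for each transition. Section 5.2.2 shows that this way of counting is necessary.

**Definition 5.2 (Ranking).** A *ranking of height $m$* of a closed set $Z$ is a map $r:Z\to\{0,\dots,m\}$ such that each $s\in Z$ has no successor of rank greater than $r(s)$, and at most one of rank equal to $r(s)$.

**Lemma 3.** *Suppose that all actions are deterministic. Let $L$ be a set of flattenings of $M_1$ in which all orders are at most $m$. Then $\bigcup_{N\in L}P(N)$ has a ranking of height $m$.*

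*Proof.* No transition out of a control state $q$ raises the order, and at most one preserves it. If $q$ is on no cycle, this is immediate from Definition 5.1. If $q$ is on a cycle, the cycle's own transition preserves the order. Any other transition from $q$ leaves the cycle, since otherwise $q$ would lie on a second simple cycle, and so it lowers the order.

Let $r(s)$ be the least order of a trace-preserving copy of $s$ in any member of $L$, and let $s'$ attain this minimum. Each successor $t$ of $s$ is the image of a trace-preserving successor $t'$ of $s'$. Hence

$$r(t)\le \mathit{order}(t')\le \mathit{order}(s')=r(s).$$

If $r(t)=r(s)$, the step $s'\to t'$ uses the only order-preserving transition available. Its action determines $t'$, and therefore $t$. ∎

**Lemma 4.** *If all queries terminate and $W$ has a ranking of height $m$, then the routine returns within $m+2$ passes of its outer loop.*

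*Proof.* We show that after $n$ rounds, $Y$ contains every state of rank less than $n$. For $n=0$ there is nothing to prove.

Suppose that the claim holds after $n$ rounds. It still holds when the next round starts, because $Y$ never shrinks. Let $s\in W$ have rank at most $n$. Every state reachable from $s$ also has rank at most $n$, so all but at most one of its successors have rank less than $n$ and lie in $Y$. Thus $s$ reaches no fork. Since $Y$ is safe by Theorem 2, equation (2) gives $s\in\mathit{round}(Y)$.

After $m+1$ rounds, then, $Y=W$. Each pass of the outer loop takes finite time, and it either returns or performs a round. Once $Y=W$, the next pass returns at line 6 or line 9. ∎

The main theorem follows.

**Theorem 5 ([1, Theorem 8]).** *Suppose that:*

1. *all queries terminate;*
2. *every action of $M$ is deterministic;*
3. *there are an integer $m$ and a finite or infinite set $L$ of flattenings of $M_1$, with all orders (Definition 5.1) at most $m$, such that every state violating $\mathbf{EG}\,\phi$ has a trace-preserving copy in some member of $L$.*

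*Then computeGlobal terminates and returns exactly the states that satisfy $\mathbf{EG}\,\phi$.*

*Proof.* By hypothesis 3, the ranking of Lemma 3 restricts to the closed set $W$. Apply Lemma 4 and Theorem 2. ∎

Hypothesis 1 adds nothing to the assumptions of [1]. Termination of $\mathit{pre}^*$ is part of the statement there, and termination of the other two queries is assumed at the start of its Section 6.1.

The proof in [1] also shows that $m$ rounds suffice to reach $Y=W$, for actions that can be performed whenever their guards hold. We obtain the same bound. States of rank $0$ in Lemma 3 have no successors, so for such actions they lie in the initial $Y$, and the induction in Lemma 4 starts one step ahead.

**Corollary 5.1.** *With deterministic actions and terminating queries, the routine terminates if $M_1$ is flat. More generally, it terminates if $W\subseteq P(N)$ for some flattening $N$.*

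*Proof.* Take $L=\{M_1\}$ or $L=\{N\}$. A single flattening has finitely many control states, so its orders are bounded. ∎

This includes Theorem 7 of [1], on which the original proof of Theorem 8 depends.

### 5.2 Discussion on termination

#### 5.2.1 Rankings are necessary

Section 4.3 of [1] leaves open the problem of characterizing termination of the full routine. For deterministic actions, the condition in Lemma 4 is exact.

**Theorem 6.** *With deterministic actions and terminating queries, computeGlobal returns if and only if $W$ has a ranking of some finite height.*

*Proof.* Lemma 4 gives one direction. For the other, we show that every value of $Y$ has a ranking. Initially the constant $0$ is one. Suppose that $Y$ has a ranking of height $h$, and keep these ranks.

- Give the states added by a round the rank $h+1$. By (2), each has at most one successor outside the old $Y$.
- Give each new state $s$ of the set $Y'$ in (4) the rank $h+1+r_N(s)$. Here $r_N$ is the ranking of $P(N)$ from Lemma 3 with $L=\{N\}$.

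In both cases the old set is closed and all new ranks exceed the old ones, so the result is a ranking. When the routine returns, $Y=W$ or $Y'=W$, by the proof of Theorem 2. ∎

#### 5.2.2 Parallel transitions must be counted separately

The rules in [1] are worded in terms of successor control states. The proof there infers that a single successor control state gives a single successor state, which presumes that parallel transitions count separately. The distinction does not affect the theorem when $L$ is finite or its members have no parallel transitions. In general, however, the theorem is false if parallel transitions count only once.

To see this, take the non-terminating example of [1, Section 6.3.4], written over $\mathbb N$. It has one control state, $\phi=\mathit{true}$, and the transitions

$$x\ge1\;/\;x'=x-1,\qquad x\ge2\;/\;x'=x-2.$$

The actions are deterministic. The set $\mathit{pre}^*(Z)$ is the upward closure of $Z$, and the queries on flattenings can be answered by standard acceleration [5], [6].

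Here $W=\mathbb N$. For $x\ge2$, a ranking would satisfy $r(x)\ge r(x-1)\ge r(x-2)$, with the three values not all equal. This forces $r(x)>r(x-2)$, so no ranking of finite height exists. By Theorem 6, the routine never returns.

Now take control states $q_0,\dots,q_n$, with copies of both transitions from each $q_i$ to $q_{i+1}$. This is a flattening, and $(q_0,n)$ is a trace-preserving copy of $x=n$. If parallel transitions counted once, every order in these flattenings would be at most $1$, and hypothesis 3 would hold.

## 6 Related Work

The routine, the notion of order, and the statements of Theorems 2 and 5 are due to Acharya, Vasanta Lakshmi and Komondoor [1], whose paper extends [2]. The two trace arguments in Lemma 1 have counterparts in their proofs of Lemma 3 and Theorem 5, and our treatment of $X$ is essentially theirs. The simplification comes from the identity (2) and from ranking the states of $M_1$ directly.

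Two of those authors wrote theses on the subject [3], [4]. For [2]–[4] only the abstracts were consulted, so our comparison is with the proof in [1]. We know of no shorter published proof. The other results of [1], on until properties, nested CTL, and termination with non-deterministic actions, are not treated here.

Demri, Finkel, Goranko and van Drimmelen [5] studied temporal properties of flat and trace-flattable systems earlier. Their method encodes paths in Presburger arithmetic instead of iterating reachability queries.

The idea behind rankings is classical. The least possible rank of a state is the Horton–Strahler number of its tree of traces, with leaves numbered $0$. A round is analogous to Horton pruning, which removes the leaves of a tree together with the unbranched paths leading to them. The link between these numbers and repeated pruning is surveyed by Kovchegov and Zaliapin [7]. Strahler numbers also describe the iterates of Newton's method for fixed-point equations [8], [9]. These ideas motivated the proof, which uses none of the results of those papers.
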